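\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cot}{C_{\mathrm{OT}}}

\begin{document}
\title{Oblivious Transfer over\\ 1-2-1 Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a 1-2-1 network, a destination with $M$ beams hears at most $M$ of its $d$ incoming links at a time, and no other node sees which. This paper uses this limitation for oblivious transfer: the destination obtains whichever of $L$ messages it wants, but cannot learn about two of them, however it steers. Relays are honest and deterministic, there is no feedback, and both the packet size and the number of slots tend to infinity. First, for unit capacity links and $M=1$, the capacity of every network is shown to be $(d-1)/(Ld-1)$. Then, for unit capacity links and any $M$, the capacity is found exactly when there are $d$ vertex disjoint paths, and within a factor $L/(L-1)$ otherwise. Finally, in single-beam diamond networks with integer path capacities, an oblivious transfer is shown to take as long as one unsecure transmission plus $L-1$ transmissions that are secure against one wiretapped edge.
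\end{abstract}

\section{Introduction}
The 1-2-1 model~\cite{model} describes mmWave networks, where a link works only while its two ends point beams at each other. Agarwal, Ezzeldin, Cardone and Fragouli~\cite{source} showed that such networks resist eavesdropping well. In a unit capacity diamond network with $N$ relays, a source, Alice, with a single beam reaches a destination, Bob, at secure rate $1-K/N$ when an outsider, Eve, wiretaps $K$ edges.

The beam constraint also applies to Bob. If two relays transmit to him together, he receives only one of the two packets, and neither relay knows which. This is an instance of oblivious transfer (OT)~\cite{wiesner,egl}, a primitive that suffices for secure two-party computation~\cite{kilian}. A traditional lossless network without feedback cannot provide it, since Bob sees everything that is sent to him. We therefore ask: \emph{at what rate can Alice offer $L$ long messages over a 1-2-1 network, so that Bob can take any one of them but no more than one?}

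The difficulty is that Bob can re-steer in every slot. Take the diamond network above and $L=2$. If two relays stream one message each, Bob can collect half of both. The classical remedy~\cite{bcs,bcw} is to code each message so that half of its packets reveal nothing. Alice must then supply four packets for each packet that Bob gains, and the rate is $1/4$.

We show that the capacity is $(N-1)/(2N-1)$. Alice sends the first message essentially in the clear. At the same time, another relay slowly releases a short key, so that Bob must choose between the message and the key. The second message then hops among the relays in a pattern that the key reveals. Without the key, Bob catches only a fraction $1/N$ of it, as Eve would with one tap.

\noindent{\bf Main Contributions.}
We assume honest deterministic relays, no feedback, long packets and many slots.
(a) For arbitrary unit capacity networks, we bound the OT capacity within a factor $L/(L-1)$. We find it exactly when Alice and Bob have one beam each, and for any common number of beams when the number of vertex disjoint paths equals Bob's in-degree.
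(b) For single-beam diamond networks with integer path capacities, we prove that $1/\Cot=1/C_u+(L-1)/C_s$. Here $C_u$ is the unsecure capacity and $C_s$ is the secure capacity of~\cite{source} for $K=1$.
(c) As a corollary, we obtain the optimal rate at which sequential $M$-out-of-$N$ OTs of long packets yield a $1$-out-of-$L$ string OT, when the receiver is malicious and sends no messages.

\noindent{\bf Related Work.}
Work on secrecy in 1-2-1 networks~\cite{source,multilevel,atomic} protects messages from eavesdroppers. We know of none that treats the destination as the adversary. OT capacity was introduced for noisy resources in~\cite{nw,ac}, and was studied for MIMO channels in~\cite{ravi} and with an eavesdropper in~\cite{mishra}. These works use noise and two-way discussion, and we have neither.

The closest results concern reductions between OTs. String OT can be built from $1$-out-of-$2$ bit OTs with intersecting codes~\cite{bcs}, at rate $1/2$ by privacy amplification~\cite{bcw}, and at rate $1$ if the receiver may reply~\cite{cs}. General outer bounds appear in~\cite{dm,ww}, and stronger ones for perfect security against malicious parties in~\cite{kkk}. Our scheme uses the coset codes of~\cite{ow}. A short key that tells a limited receiver where to listen is familiar from frequency hopping and from the bounded storage model~\cite{maurer}. Our outer bound combines a hybrid argument with an entropy averaging step in the spirit of~\cite[Lemma~1]{source}.

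\noindent{\bf Paper Organization.}
Section~\ref{sec:model} defines the problem. Section~\ref{sec:unit} treats unit capacity networks, and Section~\ref{sec:diamond} treats diamond networks with unequal paths. Section~\ref{sec:concl} states what remains open. Two lemmas are proved in the Appendix.

\section{System Model and Cut Bounds}
\label{sec:model}
\noindent{\bf Notation.} We write $[m]=\{1,\dots,m\}$ and $x(A)=\sum_{i\in A}x_i$. Logarithms are binary.

\smallskip
\noindent{\bf 1-2-1 Model.}
The network is a directed acyclic graph in which every node lies on a path from Alice to Bob. It has no parallel edges and no direct edge from Alice to Bob. In each slot, a relay points at no more than one incoming and one outgoing edge, while Alice and Bob point at no more than $M$ edges each. A unit capacity edge delivers a packet of $b$ bits if both ends point at it. The transmitter is not told whether this happened.

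A relay may forward a packet in the same slot or store it, and may steer according to what it has received. Relays are honest and deterministic, and Alice has private randomness. There are no shared keys and no feedback. As in~\cite{source}, $H_v$ and $H_e$ denote the maximum numbers of vertex disjoint and edge disjoint paths from Alice to Bob.

We index Bob's incoming edges by $[d]$. Let $X_{t,i}\in\{0,1\}^b\cup\{\varnothing\}$ be what is sent along edge $i$ in slot $t\in[n]$, where $\varnothing$ is silence. We write $X$ for the whole array, $X_A$ for its restriction to the edges in $A$, $X^s$ for its first $s$ slots, and $X_{<(t,i)}$ for the entries that precede $(t,i)$ lexicographically.

\smallskip
\noindent{\bf Adversary Model and Security.}
Alice holds $L\ge2$ messages $W=(W_1,\dots,W_L)$ of $k$ bits each. A \emph{strategy} of Bob uses his coins and past observations to choose, before slot $t$, a set $B_t\subseteq[d]$ with $|B_t|\le M$. He then reads $X_{t,i}$ for $i\in B_t$. His \emph{view} $Z$ consists of his coins and observations. Let $P_w$ denote probability when $W=w$. We require the following.
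\begin{itemize}
\item For each $c\in[L]$, some \emph{honest} strategy recovers $W_c$ with probability at least $1-\epsilon$, for every $w$.
\item For every strategy there is a random index $J\in[L]$, jointly distributed with the execution, such that
\begin{equation}\label{eq:sec}
\sum_z\big|P_w(J{=}c,Z{=}z)-P_{w'}(J{=}c,Z{=}z)\big|\le\epsilon
\end{equation}
for all $c,w,w'$ with $w_c=w'_c$.
\end{itemize}
Thus Bob learns nothing beyond $W_J$. His own choice is perfectly private, because he influences no other node.

A rate $R$ is achievable if there are schemes with $n\to\infty$, $b\to\infty$, $\epsilon\to0$ and $k/(nb)\to R$. The supremum of such rates is $\Cot$. If $d\le M$, Bob can read all of $X$ and run every honest decoder, so $\Cot=0$. We assume $d>M$ from now on.

\smallskip
\noindent{\bf Cut Bounds.}
For $A\subseteq[d]$, let $\rho(A)$ be the maximum number of vertex disjoint paths whose last edges lie in $A$, capped at $M$. Then
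\begin{equation}\label{eq:cut}
X_A\text{ takes at most }2^{\rho(A)nb+O(n)}\text{ values.}
\end{equation}
Indeed, $X_A$ is determined by Alice's packets and beam directions. It is also determined by what is received by any set of relays that meets all paths ending in $A$. Menger's theorem gives~\eqref{eq:cut}. Note that $\rho([d])=\min(M,H_v)$ is the unsecure capacity~\cite[Theorem~1]{source}.

The sets of last edges of at most $M$ vertex disjoint paths are the independent sets of a matroid with rank function $\rho$~\cite{perfect}. By~\cite{edmonds}, the convex hull of their indicator vectors is $\mathcal P=\{x\ge0: x(A)\le\rho(A)\ \forall A\}$. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{x\in\mathcal P}\ \min_{|B|=M}\ x([d]\setminus B).
\end{equation}
We have $\Lambda>0$, since $(1/d,\dots,1/d)\in\mathcal P$.

\section{Arbitrary Networks with Unit Link Capacity}
\label{sec:unit}
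Our lower and upper bounds both use the function
\begin{equation*}
F(N)=\Big(1-\frac MN\Big)\min\Big\{\frac{M}{L-M/N},\ \frac NL,\ \frac{2M}{L+1}\Big\},
\end{equation*}
defined for $N>M$. If $N\ge 2M$, the first term is the smallest.

\begin{thm}\label{thm:lower}
Consider a unit capacity 1-2-1 network with $d>M$.
\begin{itemize}
\item[(a)] If $M=1$, then $\Cot\ge F(d)=\frac{d-1}{Ld-1}$.
\item[(b)] If $H_v>M$, then $\Cot\ge F(H_v)$.
\item[(c)] For every $M$, we have $\Cot\ge\Lambda/L$.
\end{itemize}
\end{thm}

\begin{proof}
We first reduce the problem to scheduling. A \emph{plan} specifies, for each slot $t$, disjoint sets $\pi_1(t),\dots,\pi_L(t)\subseteq[d]$ of size at most $M$, and numbers $\mu_c(t)\ge0$. The edges in $\pi_c(t)$ carry packets of message $c$, and $\mu_c(t)$ counts those that Bob should miss if he did not choose $c$. There are two phases.
\begin{itemize}
\item \emph{Clear phase, $t\le\tau n$.} The set $\pi_1(t)$ is deterministic, the other sets are empty, and $\mu_c(t)=|\pi_c(t)|$. There is also a deterministic \emph{guard set} $\Gamma(t)\subseteq[d]\setminus\pi_1(t)$ of size $M$.
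\item \emph{Hopping phase, $t>\tau n$.} The sets are random and independent across slots. For every $B$ with $|B|\le M$,
\begin{equation}\label{eq:miss}
\E\,|\pi_c(t)\setminus B|\ge\mu_c(t).
\end{equation}
This must also hold conditioned on any possible event $\{\pi_j(t)=A\}$ with $j\ne c$ and $A\subseteq B$.
\end{itemize}
The conditional requirement is automatic in a slot reserved for a single message.

A plan is \emph{feasible} if the following holds with probability $1-o(1)$. Given the sets and a head start of $o(n)$ slots, the network can place a separate packet of Alice on each edge of each $\pi_c(t)$ in slot $t$, while leaving free the transmit beams of the tails of $\Gamma(t)$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:plan}
If for every $n$ there is a feasible plan with $\sum_t\mu_c(t)\ge Rn-o(n)$ for all $c$, then $\Cot\ge R$.
\end{lem}

\noindent{\bf (a) For $M=1$:}
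Let $\alpha=1-1/d$, and number Bob's edges in a topological order of their tails. In the clear phase take $\pi_1(t)=\{1\}$ and $\Gamma(t)=\{d\}$. A path that ends with edge $1$ avoids the tail of edge $d$. Divide the hopping phase equally among messages $2,\dots,L$. In a slot of message $c$, let $\pi_c(t)$ be one uniformly random edge, so that~\eqref{eq:miss} holds with $\mu_c(t)=\alpha$. One path is operated per slot, so the plan is feasible. Solving $\tau=\alpha(1-\tau)/(L-1)$ gives the rate $\tau=F(d)$.

\noindent{\bf (b) For $H_v>M$:}
We use only $N=H_v$ vertex disjoint paths. Put $\alpha=1-M/N$, $R=F(N)$, $g=\min(M,N-M)$, and
\[
y=\frac{LR-\alpha M}{1-\alpha},\qquad \tau=\frac yg .
\]
Each term in the minimum defining $F$ is at least $M/L$, so $y\ge0$. The first term gives $y\le R$. The definition of $y$ also gives
\begin{equation}\label{eq:load}
y+(LR-y)/\alpha=M.
\end{equation}
We claim that
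\begin{equation}\label{eq:fit}
R\le\alpha M(1-\tau),\qquad LR-y\le\alpha N(1-\tau).
\end{equation}
If $g=M$, then $\alpha M(1-\tau)=LR-y\ge R$ by~\eqref{eq:load}, and both inequalities follow. If $g=\alpha N$, they read $R\le2\alpha M-LR$ and $LR\le\alpha N$. These hold by the third and second terms of $F$.

In the clear phase, let $\pi_1(t)$ consist of $g$ edges that rotate cyclically, and let $\Gamma(t)$ consist of $M$ of the others. For the hopping phase, put
\[
a_1=\frac{R-y}{\alpha(1-\tau)},\qquad a_c=\frac{R}{\alpha(1-\tau)}\quad(c\ge2).
\]
By~\eqref{eq:fit}, this rational vector lies in the polytope $\{0\le a_c\le M,\ \sum_ca_c\le N\}$, whose vertices are integral. It is therefore the average of a periodic sequence of integer points $a(t)$ of the polytope. Draw $\pi_1(t),\dots,\pi_L(t)$ uniformly among disjoint sets of sizes $a_1(t),\dots,a_L(t)$.

An element of $\pi_c(t)$ avoids $B$ with probability at least $\alpha$. Given $\pi_j(t)=A\subseteq B$, it does so with probability at least $(N-M)/(N-|A|)\ge\alpha$. Hence we can take $\mu_c(t)=\alpha a_c(t)$, and $\sum_t\mu_c(t)=Rn-O(1)$ for every $c$.

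For feasibility, Alice sends $M$ packets per slot, cycling through the paths, and the last relay of each path stores them. The expected total demand is $g\le M$ per slot in the clear phase. It then grows at a constant average rate and reaches $Mn+O(1)$ at time $n$, by~\eqref{eq:load}. So each path has expected demand at most $Mt/N+O(1)$ up to any time $t$. By Hoeffding's inequality, a head start of $n^{2/3}$ slots suffices.

\noindent{\bf (c) For every $M$:}
Take $\tau=0$ and give each message $n/L$ slots. In a slot of message $c$, operate a random family of at most $M$ vertex disjoint paths that uses edge $i$ with probability $x_i$, where $x$ attains~\eqref{eq:Lambda}. Then~\eqref{eq:miss} holds with $\mu_c(t)=\Lambda$.
\end{proof}

\begin{thm}\label{thm:upper}
Every unit capacity 1-2-1 network with $d>M$ satisfies
\[
\Cot\le\min\Big\{F(d),\ \frac{\Lambda}{L-1}\Big\}.
\]
\end{thm}

\begin{proof}
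Take schemes that achieve $R>0$, and let $W$ be uniform. Fix the coins of each honest strategy so that its average error is at most $\epsilon$, and let it use all $M$ beams in every slot. The honest view $V_c$ for message $c$ is then a function of $X$.

Let $B_1,\dots,B_n$ be i.i.d.\ random $M$-subsets of $[d]$, independent of $(W,X)$, with $p_i=\Pr(i\in B_t)$. Their law is chosen below. Fix an integer $m$. For $c\in[L]$ and $s$ in the grid $\{\lfloor un/m\rfloor:0\le u\le m\}$, consider the \emph{hybrid} strategy that is honest for message $c$ through slot $s$ and uses $B_t$ afterwards. Its view $Z^c_s$ includes all of $B_1,\dots,B_n$. For $s=0$ these strategies coincide, and we call this one \emph{blind}.

Each hybrid has an index $J$ as in~\eqref{eq:sec}. Draw these indices independently given $(W,X,B_1,\dots,B_n)$. For small $\epsilon$, there is an event of probability at least $\gamma=\frac12L^{-L(m+1)}$ on which all honest decoders succeed and every index takes a fixed value. Let $Q$ be the law conditioned on this event. \emph{All entropies in this proof are computed under $Q$.} Under $Q$, the tuple $W$ is a function of $X$, and $H(W_c)\ge k-\log(1/\gamma)$. We write $u\lesssim v$ for $u\le v+o(nb)$, with $m$ fixed. The next lemma is proved in the Appendix.

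\begin{lem}\label{lem:cond}
Let $Z=Z^c_s$ be a hybrid view with index $j$.
\begin{itemize}
\item[(i)] $H(W|W_j,Z)\gtrsim(L-1)k$.
\item[(ii)] For every function $U$ of $X$,
\[
H(X|U,X^s,Z)\lesssim\sum_{t>s,\,i}(1-p_i)H(X_{t,i}|U,X_{<(t,i)}).
\]
\item[(iii)] If $p_i=1-\alpha$ for all $i$, then $H(V_c|Z)\lesssim\alpha M(n-s)b$.
\end{itemize}
\end{lem}

\noindent{\bf The blind strategy:}
Relabel the messages so that its index is $1$, and write $Z_s=Z^2_s$. Put $x_i=\sum_tH(X_{t,i}|W_1,X_{<(t,i)})$. Parts (i) and (ii) give
\begin{equation}\label{eq:blind}
(L-1)k\lesssim H(X|W_1,Z_0)\lesssim\sum_i(1-p_i)x_i .
\end{equation}
By~\eqref{eq:cut}, $x(A)\le H(X_A)\lesssim\rho(A)nb$, so $x\in(1+o(1))nb\,\mathcal P$. By the minimax theorem applied to~\eqref{eq:Lambda}, some law of $B_t$ satisfies $\sum_i(1-p_i)x'_i\le\Lambda$ for all $x'\in\mathcal P$. For this law, \eqref{eq:blind} yields $R\le\Lambda/(L-1)$.

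For the rest of the proof, let $B_t$ be uniform and put $\alpha=1-M/d$. Since $\sum_ix_i=H(X)-H(W_1)\lesssim Mnb-k$, inequality~\eqref{eq:blind} yields $(L-1)R\le\alpha(M-R)$. This is the first term of $F(d)$.

\noindent{\bf A strategy that learns almost nothing:}
The view $Z_n$ determines $W_2$, so its index is $2$ by (i). Hence there are consecutive grid points $s'<s$ such that $Z_{s'}$ has index $1$ and $Z_s$ has an index $j\ne1$. With $\Delta=Mnb/m$,
\[
H(W_j|Z_s)\ge H(W_j|Z_{s'})-H(Z_s|Z_{s'})\gtrsim k-\Delta .
\]
The last step applies (i) to $Z_{s'}$, and uses that the two views differ only in slots $s'+1,\dots,s$. Adding (i) for $Z_s$, we obtain
\begin{equation}\label{eq:nothing}
H(W|Z_s)\gtrsim Lk-\Delta .
\end{equation}
The view $Z_s$ misses only $d-M$ entries of $X$ per slot. Therefore
\begin{equation}\label{eq:second}
Lk-\Delta\lesssim H(X|Z_s)\lesssim(d-M)nb .
\end{equation}
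Next, \eqref{eq:nothing} implies $H(W_2|Z_s)\gtrsim k-\Delta$, and $V_2$ determines $W_2$. By (iii),
\begin{equation}\label{eq:late}
k-\Delta\lesssim\alpha M(n-s)b .
\end{equation}
Finally,
\begin{align}
Lk-\Delta&\lesssim H(X^s|Z_s)+H(X|X^s,Z_s)\notag\\
&\stackrel{(a)}{\lesssim}H(X^s|Z_s)+\alpha\big(H(X)-H(X^s)\big)\notag\\
&\le\alpha H(X)+(1-\alpha)H(X^s|Z_s)\notag\\
&\stackrel{(b)}{\lesssim}\alpha Mnb+\alpha Msb,\label{eq:early}
\end{align}
where $(a)$ is (ii) with constant $U$, and $(b)$ uses~\eqref{eq:cut}, the bound $H(X^s|Z_s)\lesssim(d-M)sb$, and $(1-\alpha)(d-M)=\alpha M$.

Adding~\eqref{eq:late} and~\eqref{eq:early} eliminates $s$ and gives $(L+1)k-2\Delta\lesssim2\alpha Mnb$. Divide this inequality and~\eqref{eq:second} by $nb$, pass to the limit, and then let $m\to\infty$. We obtain the third and second terms of $F(d)$.
\end{proof}

\subsection{Discussion}
The two theorems give $\Lambda/L\le\Cot\le\Lambda/(L-1)$ in every unit capacity network with $d>M$. They give the exact capacity in two cases.
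\begin{itemize}
\item If $M=1$, then $\Cot=(d-1)/(Ld-1)$. The graph matters only through Bob's in-degree.
\item If $H_v=d$, as in every diamond network, then $\Cot=F(d)$ for all $M<d$.
\end{itemize}

\paragraph*{Example 1}
Let Alice have a single edge to a relay, which reaches Bob through two further relays, and let $M=1$. One wiretap makes the secure capacity zero. In the absence of Eve, the OT capacity for $L=2$ is $1/3$, as in the two-relay diamond.

\paragraph*{Example 2}
In the $N$-relay diamond with $L=2$, all three terms of $F$ occur. The second is active for $N\le4M/3$, the third for $4M/3\le N\le2M$, and the first for $N\ge2M$. For $M=2$ and $N=3$ the capacity is $4/9$. Here $y=1/3$, so the optimal scheme above sends three quarters of $W_1$ in the clear and lets the rest hop.

\smallskip
If Alice can feed all relays of a diamond at once, each slot is an $M$-out-of-$N$ OT of packets. The same proofs then give the optimal rate of one-way reductions to this primitive.

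\begin{cor}\label{cor:reduction}
In the unit capacity $N$-relay diamond, if Alice has $N$ beams and Bob has $M<N$, then
\[
\Cot=\Big(1-\frac MN\Big)\min\Big\{M,\frac NL\Big\}.
\]
\end{cor}
\begin{proof}
Use the hopping phase of Theorem~\ref{thm:lower}(b) with $\tau=0$ and $a_c=\min(M,N/L)$. It is now feasible without storage. The converse is~\eqref{eq:second} and~\eqref{eq:late}, which do not use Alice's beam constraint.
\end{proof}

For $M=1$, the outer bound of~\cite{dm,ww} is $\min\{1,\frac{N-1}{L-1}\}$. Corollary~\ref{cor:reduction} shows that, for long packets, many slots and a silent malicious receiver, the exact rate is $\min\{1-\frac1N,\frac{N-1}{L}\}$. For $L=2$, the familiar rate $1/2$ is thus optimal when $N=2$, even under statistical security, and is exceeded for every $N>2$.

We can also bring back Eve. Suppose that she hears everything sent on $K$ fixed edges of her choice, does not collude with Bob, and must obtain at most $\epsilon$ bits of mutual information about a uniform $W$. In the two cases where the bounds of~\cite{source} meet, and for $K\ge M$, OT costs no more than sending all $L$ messages securely.

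\begin{cor}
Consider a unit capacity network with $M=1$ or $H_v=H_e$. If $M\le K<H_e$, the OT capacity in the presence of such an Eve is $\frac ML(1-\frac K{H_e})$.
\end{cor}
\begin{proof}
Fix $H_e$ edge disjoint paths, vertex disjoint if $M>1$. Give each message $n/L$ slots, and use $M$ uniformly chosen paths in each slot. Since $K\ge M$, Lemma~\ref{lem:plan} applies with the stated rate $R$. Let Alice also abort if some path would carry more than its expected share of a codeword plus $n^{2/3}$ symbols. Eve then misses $Rn-o(n)$ symbols of every codeword, and the control data are independent of $W$. By the last step in the proof of Lemma~\ref{lem:plan}, her view is independent of $W$.

Conversely, the transmissions on a minimum edge cut determine $X$, and hence $W$ up to an error of probability $L\epsilon$. Their joint entropy is at most $Mnb+O(n)$. By~\cite[Lemma~1]{source}, conditioning on a suitable $K$ of these $H_e$ variables leaves at most a fraction $1-K/H_e$ of this entropy. Secrecy and Fano's inequality give $LR\le M(1-K/H_e)$.
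\end{proof}

\section{Diamond Networks with Non-Uniform Path Capacities}
\label{sec:diamond}
We now let both edges of path $i$ in an $N$-relay diamond carry $C_ib$ bits per slot, and take $M=1$. The unsecure capacity is $C_u=\max_iC_i$. By~\cite[Theorem~4]{source}, the secure capacity against one wiretapped edge is
\begin{equation}\label{eq:Cs}
C_s=\max_f\Big[\sum_if_iC_i-\max_if_iC_i\Big],
\end{equation}
where $f$ ranges over the probability vectors on $[N]$. These two numbers determine the OT capacity without Eve.

\begin{thm}\label{thm:diamond}
For the diamond network with $M=1$, $N\ge2$ and positive integer path capacities,
\[
\frac1{\Cot}=\frac1{C_u}+\frac{L-1}{C_s}.
\]
\end{thm}

\begin{proof}
{\bf Achievability:}
Let a packet on edge $i$ hold $C_i$ payload symbols. Lemma~\ref{lem:plan} remains valid when $\mu_c(t)$, \eqref{eq:miss} and the codeword lengths count edge $i$ with weight $C_i$. In its proof, the losses counted in payload symbols are multiplied by at most $C_u$.

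In the clear phase, use a path of capacity $C_u$ and let any other edge be the guard. Divide the hopping phase equally among messages $2,\dots,L$, and draw the path from an optimal $f$ in~\eqref{eq:Cs}. Wherever Bob points, he misses at least $C_s$ symbols per slot in expectation. Solving $R=\tau C_u=(1-\tau)C_s/(L-1)$ gives the stated rate.

\noindent{\bf Outer Bound:}
By the minimax theorem applied to~\eqref{eq:Cs}, there is a probability vector $p$ with $(1-p_i)C_i\le C_s$ for all $i$. Let the blind strategy use $p$, and define $Q$ and $x_i$ as in Theorem~\ref{thm:upper}. Parts (i) and (ii) of Lemma~\ref{lem:cond} need only that packets have $O(b)$ bits, so~\eqref{eq:blind} holds.

Put $y_i=\sum_tI(X_{t,i};W_1|X_{<(t,i)})$, so that $\sum_iy_i=H(W_1)\gtrsim k$. Let $n_i$ be the expected number of slots, under $Q$, in which Alice points at relay $i$. These slots and their packets determine $X_{\{i\}}$, so
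\[
x_i+y_i\le H(X_{\{i\}})\le n+n_iC_ib .
\]
Since $\sum_in_i\le n$, we conclude that
\begin{align*}
nb&\gtrsim\sum_i\frac{x_i+y_i}{C_i}
\ge\frac{\sum_i(1-p_i)x_i}{C_s}+\frac{\sum_iy_i}{C_u}\\
&\gtrsim\frac{(L-1)k}{C_s}+\frac k{C_u}.\qedhere
\end{align*}
\end{proof}

\paragraph*{Example 3}
For the capacities $(3,2,2,1)$ of~\cite[Example~3]{source}, we have $C_u=3$ and $C_s=3/2$. For $L=2$, this gives $\Cot=1$, whereas letting both messages hop in turn gives $3/4$. The weakest path, which the secure scheme discards, can serve as the guard.

\section{Conclusions}
\label{sec:concl}
With honest relays and long packets, a unit capacity 1-2-1 network supports OT at a positive rate, without noise or feedback, exactly when Bob has more incoming links than beams. We found the capacity for $M=1$, for $H_v=d$, and for single-beam diamonds with integer path capacities. For $M>1$ and $H_v<d$, we have determined it only within a factor $L/(L-1)$. The exact value in that case remains open, as does the capacity for a fixed packet size.

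\begin{thebibliography}{99}
\bibitem{model} Y.~H. Ezzeldin, M.~Cardone, C.~Fragouli, and G.~Caire, ``Gaussian 1-2-1 networks: Capacity results for mmWave communications,'' arXiv:1801.02553, 2018.
\bibitem{source} G.~K. Agarwal, Y.~H. Ezzeldin, M.~Cardone, and C.~Fragouli, ``Secure communication over 1-2-1 networks,'' in \emph{ISIT}, 2018, arXiv:1801.03061.
\bibitem{wiesner} S.~Wiesner, ``Conjugate coding,'' \emph{SIGACT News}, 1983.
\bibitem{egl} S.~Even, O.~Goldreich, and A.~Lempel, ``A randomized protocol for signing contracts,'' \emph{Commun. ACM}, 1985.
\bibitem{kilian} J.~Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{STOC}, 1988.
\bibitem{bcs} G.~Brassard, C.~Cr\'epeau, and M.~S\'antha, ``Oblivious transfers and intersecting codes,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{bcw} G.~Brassard, C.~Cr\'epeau, and S.~Wolf, ``Oblivious transfers and privacy amplification,'' \emph{J. Cryptology}, 2003.
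\bibitem{multilevel} Y.~H. Ezzeldin, M.~Cardone, and C.~Fragouli, ``Multilevel secrecy over 1-2-1 networks,'' in \emph{ITW}, 2020.
\bibitem{atomic} M.~Milanian, M.~Jeong, and M.~Cardone, ``On the secrecy capacity of 1-2-1 atomic networks,'' arXiv:2405.05823, 2024.
\bibitem{nw} A.~C.~A. Nascimento and A.~Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{ISIT}, 2007.
\bibitem{ravi} J.~Ravi, B.~K. Dey, and E.~Viterbo, ``Oblivious transfer over wireless channels,'' arXiv:1508.00664, 2015.
\bibitem{mishra} M.~Mishra, B.~K. Dey, V.~M. Prabhakaran, and S.~Diggavi, ``Wiretapped oblivious transfer,'' arXiv:1604.05668, 2016.
\bibitem{cs} C.~Cr\'epeau and G.~Savvides, ``Optimal reductions between oblivious transfers using interactive hashing,'' in \emph{EUROCRYPT}, 2006.
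\bibitem{dm} Y.~Dodis and S.~Micali, ``Lower bounds for oblivious transfer reductions,'' in \emph{EUROCRYPT}, 1999.
\bibitem{ww} S.~Winkler and J.~Wullschleger, ``On the efficiency of classical and quantum secure function evaluation,'' arXiv:1205.5136, 2012.
\bibitem{kkk} K.~Kurosawa, W.~Kishimoto, and T.~Koshiba, ``A combinatorial approach to deriving lower bounds for perfectly secure oblivious transfer reductions,'' \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{ow} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, 1984.
\bibitem{maurer} U.~Maurer, ``Conditionally-perfect secrecy and a provably-secure randomized cipher,'' \emph{J. Cryptology}, 1992.
\bibitem{perfect} H.~Perfect, ``Applications of Menger's graph theorem,'' \emph{J. Math. Anal. Appl.}, 1968.
\bibitem{edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, 1970.
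\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:plan}}
We use the following standard fact.

\smallskip
\noindent$(*)$ \emph{There is a $\kappa\times\lambda$ matrix over $\mathbb F_{2^u}$ in which every set of at least $\kappa+\lambda/u$ columns has rank $\kappa$.}

\smallskip
\noindent Indeed, in a uniformly random matrix, $\kappa+v$ given columns have smaller rank with probability less than $2^{-uv}$, and there are $2^\lambda$ sets of columns.

Assume $R>0$. Fix a large integer $m$, and put $\delta=m^{-2}$ and $r=4dm^2$. Each packet has $L$ header fields of $r$ bits and one payload symbol of $b'=b-Lr$ bits. Throughout, $n$ is large and $b'\ge m$.

\smallskip
\noindent{\bf Payloads.}
Each message consists of $\kappa=\lfloor(R-5M/m)n\rfloor$ payload symbols. Let $\lambda_c=\lfloor\E\sum_t|\pi_c(t)|-n^{2/3}\rfloor\le Mn$, and let $A_c$ be a $\kappa\times\lambda_c$ matrix as in $(*)$ with $u=b'$. Any $(R-4M/m)n$ or more of its columns have rank $\kappa$, and $\lambda_c$ exceeds this number.

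Alice draws the sets of the plan. Independently, for each $c$, she draws a uniform codeword $U_c$ subject to $A_cU_c=W_c$. Its symbols fill the positions $\{(t,i):i\in\pi_c(t)\}$ in order, followed by zeros. She aborts if the sets cannot be served, or if some number of positions differs from its mean by more than $n^{2/3}$. This event does not depend on $W$ and has probability $o(1)$. We may therefore analyze the idealized execution in which she never aborts.

\smallskip
\noindent{\bf Locks.}
A \emph{lock} of message $c$ is a set of at most $Mn$ positions whose $c$-th header fields hold independent uniform symbols. Apply to these symbols a matrix as in $(*)$ with $u=r$ and $\lceil nd/r\rceil$ rows. The first $nd$ output bits, indexed by $[n]\times[d]$, form the \emph{pad} of the lock.

Bob \emph{fails} a lock if he misses at least $\delta n$ of its positions. Since $\lceil nd/r\rceil+Mn/r\le\delta n$, the columns that he missed then have full rank. There are three kinds of locks.
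\begin{enumerate}
\item \emph{Selection.} Before the plan starts, each pair $c<c'$ receives $2\lceil\delta n\rceil$ extra slots. In these slots, $c$ has a lock on the edges $[M+1]\setminus\{2\}$, and $c'$ has one on $[M+1]\setminus\{1\}$.
\item \emph{Guard.} Each $c\ge2$ has a lock on the positions $(t,i)$ with $t\le\tau n$ and $i\in\Gamma(t)$.
\item \emph{Tracking.} The hopping phase is cut into $m$ epochs of at most $\lceil n/m\rceil$ slots. In each epoch, each $c$ has a lock on the positions with $i\in\pi_c(t)$.
\end{enumerate}
Before each epoch, the plan pauses and an \emph{announcement} for every $c$ is sent on edge $1$. For each slot $t$ of the epoch and each $i\in[d]$, it contains the bit $\mathbf 1\{i\in\pi_c(t)\}$, added modulo $2$ to bit $(t,i)$ of the pads of all earlier locks of $c$. Unused fields are zero, and Bob's edges are otherwise silent.

The sets, headers and announcements form the control data. They have $O(n)$ bits, with a constant that does not depend on $b$. Alice sends them to all relays at the start. This step and the pauses take $O(1+n/b)$ slots, and the relays can then produce selection and guard packets without further traffic. The total length is at most $(1+L^2\delta+o(1))n$. Hence the rate tends to $R$ if we let $n,b\to\infty$ and then $m\to\infty$.

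\smallskip
\noindent{\bf Correctness.}
To obtain $W_c$, Bob reads the announcements, the locks of $c$ and the positions of $U_c$. This needs at most $M$ beams in each slot. He knows all earlier pads of $c$, so he learns $\pi_c(t)$ before each epoch. He outputs $A_cU_c$.

\smallskip
\noindent{\bf Security.}
Fix $w$ and a strategy. Enlarge Bob's view by revealing all the sets of slot $t$ just after that slot. Call $c$ \emph{alive} until the end of the first lock of $c$ that Bob fails, and \emph{dead} afterwards.

In each selection slot, Bob misses an edge of $[M+1]$. He therefore fails one of the two locks of each pair, and at most one message survives selection. Let $J$ be the message that is alive when the hopping phase starts, and let $J=1$ if there is none. This index is a function of the enlarged view.

We first show that announcements of dead messages are useless. Sample each header when Bob reads it, and sample the unread headers of a lock when the lock ends. The unread headers affect his view only through the pad. If he failed the lock, the pad is a fresh uniform string. Each of its bits masks at most one announced bit. Thus we can replace all announcements of dead messages by fresh uniform strings without changing the joint law of the sets, the codewords and the view.

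Make this replacement, and also tell Bob the sets $\pi_J(t)$ of each epoch that $J$ enters alive. The sets are independent across slots and independent of the codewords. So, given all he has seen before slot $t$, the sets of that slot have their prior law, conditioned on $\pi_J(t)$ if $J$ is alive.

Call a hopping slot \emph{exceptional} if $J$ is alive and $\pi_J(t)\not\subseteq B_t$. An epoch that $J$ survives has fewer than $\delta n$ such slots, and $J$ dies at most once. There are therefore at most $2n/m+1$ exceptional slots. In every other hopping slot, \eqref{eq:miss} shows that Bob misses at least $\mu_c(t)$ positions of each $c\ne J$ in conditional expectation. By Azuma's inequality, with probability $1-o(1)$ he misses at least
\[
\sum_{t>\tau n}\mu_c(t)-2Mn/m-o(n)
\]
hopping positions of each $c\ne J$. The estimate is uniform in $w$ and in the strategy.

If $J\ne1$, then Bob did not fail the guard lock of $J$. In the clear phase, $|B_t\cap\pi_1(t)|\le|\Gamma(t)\setminus B_t|$, so he read fewer than $\delta n$ clear packets. Altogether, with probability $1-o(1)$, he misses at least $(R-4M/m)n$ symbols of $U_c$ for every $c\ne J$. Call such a view \emph{good}.

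Finally, return to the execution with true announcements. Fix a good view $z$ with $J=j$, and condition on the coins, sets and headers. The event $\{Z=z\}$ is then either empty, or says that certain coordinates of the codewords take certain values. For $c\ne j$, the remaining columns of $A_c$ have full rank, so these coordinates of $U_c$ are uniform whatever $w_c$ is. The codewords are independent given $w$. Hence $P_w(Z=z)$ depends only on $w_j$. The other views have total probability $o(1)$, and~\eqref{eq:sec} follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:cond}}
Let $P$ be the law before conditioning, so that $Q\le P/\gamma$.

\smallskip
\noindent{\bf (i)} Let $w^\circ$ agree with $w$ in coordinate $j$ and be zero elsewhere. Put $\nu(w,z)=2^{-Lk}P_{w^\circ}(J=j,Z=z)$. This measure has mass at most one and depends on $w$ only through $w_j$. By~\eqref{eq:sec}, it is within $\ell_1$ distance $\epsilon$ of $P(W=w,J=j,Z=z)$. Let
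\[
\mathcal T=\{(w,z):Q(w|w_j,z)\ge2^{-(L-1)k+\sqrt k}\}.
\]
For each $(w_j,z)$, this set contains at most a fraction $2^{-\sqrt k}$ of the possible $w$. Thus $\nu(\mathcal T)\le2^{-\sqrt k}$, and $Q(\mathcal T)\le(\epsilon+2^{-\sqrt k})/\gamma=o(1)$. It follows that $H(W|W_j,Z)\ge(1-o(1))((L-1)k-\sqrt k)$.

\smallskip
For the other two parts, let $\ell_{t,i}$ be any functions of $X$ with values in $[0,b+2]$, and put
\[
S=\sum_{t>s}\sum_i\ell_{t,i}\big(\mathbf 1\{i\notin B_t\}-(1-p_i)\big).
\]
Under $P$ and given $X$, the inner sums are independent, have mean zero and are bounded by $d(b+2)$. Hence $\E_Q|S|\le\E_P|S|/\gamma\le d(b+2)\sqrt n/\gamma$, and
\begin{equation}\label{eq:avg}
\E_Q\sum_{t>s,\,i}\ell_{t,i}\mathbf 1\{i\notin B_t\}\lesssim\sum_{t>s,\,i}(1-p_i)\,\E_Q\ell_{t,i}.
\end{equation}

\noindent{\bf (ii)} Take
\[
\ell_{t,i}=1+\min\{b+1,\ -\log Q(X_{t,i}|U,X_{<(t,i)})\},
\]
with value $b+2$ on histories of $Q$-probability zero. For each history, these lengths satisfy Kraft's inequality. Also, $\E_Q\ell_{t,i}\le1+H(X_{t,i}|U,X_{<(t,i)})$. For $t>s$, the view $Z$ contains $B_t$, and it contains $X_{t,i}$ whenever $i\in B_t$. Gibbs' inequality therefore gives
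\[
H(X_{t,i}|U,X_{<(t,i)},Z)\le\E_Q\big[\ell_{t,i}\mathbf 1\{i\notin B_t\}\big].
\]
Sum over $t>s$ and $i$, and apply the chain rule and~\eqref{eq:avg}. The additive terms total at most $nd=o(nb)$.

\smallskip
\noindent{\bf (iii)} Let $\ell_{t,i}=b+1$ if the honest strategy for $c$ reads position $(t,i)$, and $\ell_{t,i}=0$ otherwise. Given $Z$, we can recover $V_c$ by running this strategy and supplying $b+1$ bits whenever it reads a position with $t>s$ and $i\notin B_t$. This description is prefix-free given $Z$, so $H(V_c|Z)$ is at most the left side of~\eqref{eq:avg}. The right side equals $\alpha M(n-s)(b+1)$. \hfill$\square$

\end{document}
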